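# How Short Can Covariate Balancing Intervals Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval for covariate balancing must account for the imbalance that the weights leave behind. Kaul and Kim (2025) gave a finite-sample interval for outcomes that are linear in $d$ covariates, with coefficients of $\ell_1$ norm at most $k$. We show that their interval, like every interval that conditions on the design, can have length of order $k\min\{\sqrt d/n,1/\sqrt n\}$ on $n$ participants, even if treatment was assigned by a fair coin. We construct a shorter interval by bounding the imbalance of the population instead of the sample. For independent participants with bounded covariates, it has finite-sample coverage under every selection mechanism and lies inside the interval of Kaul and Kim. If overlap holds and a guess of the inverse propensities is accurate, the term above falls, up to logarithms, to $kd^{1/4}/n$ for well-conditioned covariates, to $k\sqrt d/n^{5/4}$ for sub-Gaussian covariates with $d\ge n$, and to $kd^{1/3}/n$ for arbitrary covariates. The first rate is optimal for $d\le n^2$, and the second for $16n\le d\le n^{4/3}$. The exponent $1/3$ cannot be lowered below $5/16$.

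## 1 Introduction

Covariate balancing estimates the mean treated outcome $\mu_1$ by a weighted average $\sum_{\text{treated }i}W_iY_i$. The weights are chosen to bring the treated covariates close to the overall sample mean $\widehat M$. Suppose outcomes are linear in the covariates, with coefficients of $\ell_1$ norm at most $k$. Hölder's inequality then bounds the error by

$$
k\,\Big\|\sum_{\text{treated }i}W_iX_i-\widehat M\Big\|_\infty+k\,\|\widehat M-\mathbb EX\|_\infty. \tag{1}
$$

The main theorem of Kaul and Kim (2025, Theorem 4.1) refines (1) by a PAC-Bayesian argument. Its coverage holds no matter how participants were selected for treatment.

When $d$ exceeds $n$, chance alone can leave an imbalance of order $1/\sqrt n$ that no weights remove. The resulting cost $k/\sqrt n$ can be far larger than the standard error of the outcome. For example, a dense coefficient vector can give outcomes of unit variance while $k=\sqrt d$.

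Chance imbalance causes no bias under repeated sampling. An analyst who knew that treatment was randomized could ignore it, but an observational study offers no such assurance. This paper asks how well the data themselves can certify that imbalance is due to chance.

### 1.1 Our Contributions

We construct an interval that takes as input a reference weight function $w$, such as a constant or a fitted inverse propensity score. Its coverage requires neither overlap nor any accuracy of $w$. It is contained in the interval of Kaul and Kim at the same confidence level, when their concentration constant is set by Hoeffding's inequality.

When overlap holds and $w$ is accurate, its expected length is of order $\mathrm{sd}(Y)/\sqrt n$ plus the term in the second column below. Logarithms are omitted.

| Covariates | New interval (Theorem 4.1) | Lower bound for all valid intervals (Theorem 6.1) |
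|---|---|---|
| Well-conditioned | $k\,d^{1/4}/n$ | the same, for $d\le n^2$ |
| Sub-Gaussian, any covariance, $d\ge n$ | $k\,d^{1/2}/n^{5/4}$ | the same, for $16n\le d\le n^{4/3}$ |
| Arbitrary | $k\,d^{1/3}/n$ | $k\,d^{5/16}/n$, for $d\le n^{4/3}$ |

By comparison, the interval of Kaul and Kim and the optimal fixed-design intervals can have length of order $k\min\{\sqrt d/n,1/\sqrt n\}$ (Proposition 3.6). With $d=4n$ independent sign covariates, the improvement is from $kn^{-1/2}$ to $kn^{-3/4}$.

Section 4 gives the construction and its analysis. Section 5 extends it to treatment effects and noisy outcomes, and Section 6 gives the lower bounds. We treat the standard case in which the sampled population is also the target. Transport to a population known only through $\widehat M$, which Kaul and Kim also allow, is not covered.

## 2 Previous Work

### 2.1 Finite-Sample Intervals

**Flexible covariate balancing** (Kaul and Kim, 2025) minimizes a confidence radius jointly over weights and regularization parameters. It is the result we improve, and we adopt its outcome model.

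**Bias-aware intervals** (Donoho, 1994; Armstrong and Kolesár, 2021) fix the covariates and treatments, then guard against the worst bias over a convex class. Armstrong et al. (2026) cover $\ell_1$ constraints in high dimensions. These intervals are nearly optimal under fixed-design coverage, which makes them the strongest benchmark. We go below that benchmark by requiring, as Kaul and Kim do, coverage over the sampling of participants.

**Intervals for experiments**, such as those of Sandoval et al. (2026), rely on a known assignment mechanism.

### 2.2 Asymptotic Analyses

Athey et al. (2018) and Hirshberg and Wager (2021) combine balancing with regression and give conditions under which the remaining bias is negligible. Our point estimate is the classical augmented weighting estimator (Robins et al., 1994). What we add is a finite-sample confidence bound on its bias.

### 2.3 Estimating Bias from Data

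The closest idea is that of Liu et al. (2020), who build on Robins et al. (2008). They use second-order U-statistics to detect bias in doubly robust estimators, mainly with known covariance. Their tests can refute coverage but, lacking an outcome model, cannot certify it.

Estimating a squared norm more accurately than the underlying vector is classical. It underlies high-dimensional mean tests (Chen and Qin, 2010) and adaptive confidence sets (Nickl and van de Geer, 2013). Kong and Valiant (2018) show, for a related problem, that the advantage can vanish when the covariance is unrestricted. Unknown covariance is also our main difficulty. We handle it with an optimal design (Kiefer and Wolfowitz, 1960) and a projection inspired by the flattening step of Diakonikolas and Kane (2016). Other borrowed arguments are credited where they appear.

## 3 Preliminaries

There are $n\ge8$ participants. Participant $i$ has covariates $X_i\in\mathbb R^d$, where $d\ge2$, a treatment indicator $T_i$, and potential outcomes $Y_i(0),Y_i(1)$. We observe $(X_i,T_i,Y_i(T_i))$. Write $Y=Y(1)$, $\mu_1=\mathbb EY$ and $\widehat M=\frac1n\sum_iX_i$.

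**Task 3.1.** Given $k>0$ and $\alpha\in(0,\frac12)$, find a short interval $\mathcal I$ such that $\mathbb P(\mu_1\in\mathcal I)\ge1-\alpha$ under every distribution satisfying Assumptions 3.2 and 3.3. We call such an interval *valid*.

### 3.1 Mathematical Notation

Let $\sigma^2=\operatorname{Var}Y$, $\Sigma=\mathbb EXX^\top$ and $\pi(x)=\mathbb P(T=1\mid X=x)$. Put

$$
\ell=\log(8nd/\alpha),\qquad m=\lfloor n/4\rfloor,\qquad \|u\|_\Sigma^2=u^\top\Sigma u.
$$

We write $|\mathcal I|$ for length and $\preceq$ for the semidefinite order.

The reference weights are any fixed function $w:[-1,1]^d\to[0,R]$, where $R\ge1$. If $w$ is fitted on separate data, all statements hold conditionally on those data. The symbol $\lesssim$ hides constants depending only on $\alpha$ and $R$.

Three further quantities enter the length bound. The procedure does not need to know them.

- The error of the reference weights is $\chi=\big(\mathbb E(1-\pi(X)w(X))^2\big)^{1/2}$.
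- The condition number of $\Sigma$ is $\kappa\in[1,\infty]$.
- The sub-Gaussian constant is the least $L\in[1,\infty]$ such that $(\mathbb E|u^\top X|^p)^{1/p}\le L\sqrt p\,\|u\|_\Sigma$ for all $u$ and all $p\ge2$.

For the uniform weights $w\equiv1/\mathbb P(T=1)$, $\chi^2$ is the chi-squared divergence of the treated covariate distribution from the population's.

### 3.2 Assumptions

**Assumption 3.2 (Linear outcomes).** $Y=v_*^\top X$ for some $v_*$ with $\|v_*\|_1\le k$.

**Assumption 3.3 (Sampling).** Participants are independent and identically distributed, and $X\in[-1,1]^d$.

Kaul and Kim assume that $\|\widehat M-\mathbb EX\|_\infty\le\tau$ with probability $1-\alpha$. They justify this by Hoeffding's inequality for independent bounded covariates, which gives $\tau=\sqrt{2\log(2d/\alpha)/n}$. We use those underlying conditions directly.

The next assumption is used only to bound the length.

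**Assumption 3.4 (Overlap).** $\pi(X)\ge1/R$ almost surely.

### 3.3 A Baseline Confidence Interval

Let $V$ be the set of $v$ with $\|v\|_1\le k$ and $v^\top X_i=Y_i$ for all treated $i$. With $\tau_0=\sqrt{2\log(4/\alpha)/n}$, define

$$
\mathcal I_0=\operatorname{conv}\big\{v^\top\widehat M\pm\tau_0\|v\|_1:\ v\in V\big\}.
$$

Since $v_*\in V$, Hoeffding's inequality for the scalar $v_*^\top X$ shows that $\mathcal I_0$ covers $\mu_1$ with probability at least $1-\alpha/2$.

**Proposition 3.5.** *If $\tau\ge\tau_0$, as holds for the Hoeffding value of $\tau$, then $\mathcal I_0$ lies inside the interval of Kaul and Kim for every choice of their weights, divergence and regularization parameters.*

Even $\mathcal I_0$ is too long. Call a distribution a *coin-flip null* if $T$ is a fair coin independent of $X$ and all outcomes are zero. With $w\equiv R=2$, it has overlap and $\sigma=\chi=0$. Call an interval *fixed-design* if it covers $v_*^\top\widehat M$ with probability at least $1-\alpha$ for every fixed $(X_i,T_i)_{i\le n}$ and every admissible $v_*$.

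**Proposition 3.6.** *Let $p=\min\{d,4n\}\ge100$. There is a coin-flip null with $\kappa=1$, and with $L=1$ if $d\ge4n$, under which $\mathcal I_0$ and every fixed-design interval have expected length at least $(1-2\alpha)k\sqrt p/(8n)$.*

Both propositions are proved in Appendix A. They show that better tuning of the earlier intervals cannot give our rates.

## 4 Analysis of Population Imbalance

We describe the construction for $k=1$. For general $k$, divide the outcomes by $k$ and rescale the result. Take four disjoint folds of $m$ participants, and let $P_j$ denote averaging over fold $j$. Put $\xi=1-Tw(X)$, so that $|\xi|\le R$. All choices below are made measurably.

**Step 1: fit the outcomes.** Choose $\hat v$ with $\|\hat v\|_1\le1$ that fits the treated outcomes in folds 1 and 2 exactly. Its error lies in

$$
K=\{u:\ \|u\|_1\le2,\ \ u^\top X_i=0\text{ for all treated }i\text{ in fold 1}\}.
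$$

With $C_0=1300$, set $\hat\rho^2=C_0\big(\max_{u\in K}P_1(u^\top X)^2+4\ell^3/m\big)$.

**Step 2: estimate the mean.** Let $S=\hat v^\top X+Tw(X)(Y-\hat v^\top X)$, and let $\hat s^2$ be its unbiased sample variance on fold 3. Set

$$
B_0=\hat s\sqrt{\frac{2\log(16/\alpha)}m}+\frac{14R\log(16/\alpha)}{m-1}.
$$

**Step 3: enclose $K$ in two ellipsoids.** Let $\mathcal D$ be a distribution on $K$ that maximizes the determinant of $\mathbb E_{u\sim\mathcal D}\,uu^\top$ on the span of $K$. Set

$$
A_1=\Big(\max_{u\in K}\|u\|_2^2\Big)I,\qquad A_2=d\;\mathbb E_{u\sim\mathcal D}\,uu^\top.
$$

Both matrices satisfy

$$
uu^\top\preceq A\quad\text{for all }u\in K. \tag{2}
$$

For $A_2$, this is the theorem of Kiefer and Wolfowitz (1960).

**Step 4: bound the bias.** Consider all pairs $(A,\Lambda)$ with $A\in\{A_1,A_2\}$ and $\Lambda$ a power of two in $[1,8d]$. Let $J$ be their number, and put $\eta=\alpha/(24J)$.

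For each pair, let $\phi(x)=A^{1/2}x$. Let $\Pi$ project onto the orthogonal complement of $\{\phi(X_i): i\text{ treated, in fold 2}\}$. Define

$$
H=\{x:\|\phi(x)\|_2^2>\Lambda\},\qquad \psi=\xi\,\Pi\phi(X)\,\mathbf 1\{X\notin H\}.
$$

With $i$ ranging over fold 3 and $j$ over fold 4, compute

$$
U=\frac1{m^2}\sum_{i,j}\psi_i^\top\psi_j,\qquad G=\frac1{m^2}\sum_{i,j}(\psi_i^\top\psi_j)^2,
$$

$$
N^2=2|U|+\frac{12}{\eta m}\Big(\sqrt{2G}+\frac{12R^2\Lambda}{\eta m}\Big),
$$

$$
B(A,\Lambda)=N+R\hat\rho\sqrt{2P_3(H)+2\log(1/\eta)/m}.
$$

Finally, with $B=B_0+\min_{A,\Lambda}B(A,\Lambda)$, report

$$
\mathcal I=[P_3S-B,\ P_3S+B]\ \cap\ \mathcal I_0\ \cap\ [-1,1]. \tag{3}
$$

**Theorem 4.1.** *Under Assumptions 3.2 and 3.3, for every $w$, the interval (3) covers $\mu_1$ with probability at least $1-\alpha$ and is contained in $\mathcal I_0$. If Assumption 3.4 also holds, then*

$$
\mathbb E|\mathcal I|\ \lesssim\ \frac{\sigma}{\sqrt n}+\frac{k\,\ell^3}{\sqrt n}\,\min\{1,\Gamma_1,\Gamma_2,\Gamma_3\},
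$$

*where*

$$
\begin{aligned}
\Gamma_1&=\sqrt\kappa\,\big(\chi+d^{1/4}n^{-1/2}\big),\\
\Gamma_2&=L\sqrt{1+d/n}\,\big(\chi+n^{-1/4}\big),\\
\Gamma_3&=\chi+\sqrt\chi\,(d/n)^{1/4}+d^{1/3}n^{-1/2}.
\end{aligned}
$$

All three rates in Section 1.1 follow when $\chi=O(n^{-1/2})$. Much less accuracy still helps. If $\kappa$ is bounded and $d\le n^{2-\delta}$ for some $\delta>0$, any polynomial decay of $\chi$ makes the second term polynomially smaller than $k/\sqrt n$.

### 4.1 Intuition with Isotropic Covariates

Let $h=v_*-\hat v$, and let $b=\mathbb E[\xi X]$ be the population imbalance of the reference weights. Then

$$
S=Y-\xi\,h^\top X,\qquad \mathbb E[S\mid\text{folds }1,2]=\mu_1-h^\top b. \tag{4}
$$

Suppose $\Sigma=I$, and ignore logarithms. Every vector in $K$ then has Euclidean norm at most $n^{-1/2}$, so the bias is at most $\|b\|_2/\sqrt n$.

The sample imbalance has norm about $\sqrt{d/n}$ even when $b=0$. However, the inner product of the imbalances in two independent folds is unbiased for $\|b\|_2^2$, and it fluctuates by only $\sqrt d/n$. It can therefore certify that $\|b\|_2\lesssim d^{1/4}/\sqrt n$, which bounds the bias by $d^{1/4}/n$.

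For general covariates we would like to whiten by $\Sigma$, but we cannot estimate it well enough when $d>n$. The matrix $A_2$ is a substitute. It is an average over $K$, so $\operatorname{tr}(A_2\Sigma)$ is small for every $\Sigma$. The projection $\Pi$ removes the remaining directions of large variance without changing $h^\top b$. The set $H$ isolates points too rare for the projection to handle.

### 4.2 Proof of Coverage

We use three lemmas, proved in Appendix B. Inequalities like the first are known (Rudelson and Vershynin, 2008; Srebro et al., 2010).

**Lemma 4.2.** *Let $P_m$ be the empirical law of $m$ independent draws from a law $P$ on $[-1,1]^d$. With probability at least $1-e^{-\ell}$, for all $u$ and both orderings $(Q,Q')$ of $(P,P_m)$,*

$$
Q(u^\top Z)^2\le C_0\big(Q'(u^\top Z)^2+\|u\|_1^2\,\ell^3/m\big).
$$

**Lemma 4.3.** *Let the $\psi_i$ be independent copies of any $\psi$ with $\|\psi\|_2^2\le R^2\Lambda$, and let $F=\|\mathbb E\psi\psi^\top\|_F$. Then $\|\mathbb E\psi\|_2\le N$ with probability at least $1-2\eta$, and*

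$$
\mathbb EN^2\le2\|\mathbb E\psi\|_2^2+\frac{19F}{\eta m}+\frac{144R^2\Lambda}{\eta^2m^2}.
$$

**Lemma 4.4.** *Let $Z_1,\dots,Z_m$ be independent copies of $Z\in\mathbb R^d$, where $\|Z\|_2^2\le\Lambda$. With probability at least $1-de^{-\ell}$, every orthogonal projection $\Pi$ that annihilates all the $Z_i$ satisfies $\|\Pi\,\mathbb E[ZZ^\top]\,\Pi\|_{\rm op}\le16\Lambda\ell/m$.*

We also use a binomial Chernoff bound. For a fixed set $E$, any $x>0$, and either ordering $(Q,Q')$ of $(P,P_m)$,

$$
Q(E)\le2Q'(E)+2x/m\quad\text{with probability at least }1-e^{-x}. \tag{5}
$$

It follows from Markov's inequality applied to $\exp(\pm mP_m(E))$.

Condition on folds 1 and 2, which fixes $h\in K$. The empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4) states that, for i.i.d. variables with range $c$, each one-sided deviation of the sample mean is at most

$$
\hat s\sqrt{2\log(2/\delta)/m}+\frac{7c\log(2/\delta)}{3(m-1)}
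$$

with probability at least $1-\delta$. By (4), $|S|\le3R$. Hence $|P_3S-\mu_1+h^\top b|\le B_0$ with probability at least $1-\alpha/4$.

Now fix a pair $(A,\Lambda)$. By (2), $h=A^{1/2}a$ for some $a$ with $\|a\|_2\le1$. For treated $i$ in fold 2, we have $a^\top\phi(X_i)=h^\top X_i=0$. So $\Pi a=a$, and $h^\top x=a^\top\Pi\phi(x)$ for every $x$. Splitting on $H$ and applying Cauchy–Schwarz gives

$$
|h^\top b|\le|a^\top\mathbb E\psi|+\big|\mathbb E[\xi\,h^\top X\,\mathbf 1\{X\in H\}]\big|\le\|\mathbb E\psi\|_2+R\|h\|_\Sigma\sqrt{\mathbb P(H)}.
$$

Lemma 4.3 and (5) bound $\|\mathbb E\psi\|_2$ and $\mathbb P(H)$ for all pairs at once, except with probability $3J\eta=\alpha/8$. Lemma 4.2 gives $\|h\|_\Sigma\le\hat\rho$, except on an event of fold 1 with probability at most $\alpha/8$. Outside these events, $|h^\top b|\le B(A,\Lambda)$ for every pair.

The interval $\mathcal I_0$ fails with probability at most $\alpha/2$, and $|\mu_1|\le1$ always. The failure probabilities sum to $\alpha$. ∎

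### 4.3 Proof of the Length Bound

For $u\in K$ we have $P_1(Tu^\top X)^2=0$. Lemma 4.2 with $Z=TX$, together with overlap, gives

$$
\|u\|_\Sigma^2\le R\,\mathbb E(Tu^\top X)^2\le4RC_0\ell^3/m.
$$

Apply the lemma again with $Z=X$. With probability at least $1-2e^{-\ell}$,

$$
\max_{u\in K}\|u\|_\Sigma\le\hat\rho\le\rho, \tag{6}
$$

where $\rho$ is deterministic and $\rho^2\lesssim\ell^3/n$.

Since $|\mathcal I|\le2$, events of probability $O(1/n)$ add $O(1/n)$ to the expected length. Each $\Gamma_j$ is at least $n^{-1/2}$, so terms of order $\ell^3/n$ are within the claimed bound. We may therefore work on the event (6).

By (4), the conditional standard deviation of $S$ is at most $\sigma+R\rho$. So $B_0$ has conditional expectation $\lesssim\sigma/\sqrt n+\ell^3/n$.

Fix a pair $(A,\Lambda)$, condition on folds 1 and 2, and put

$$
\Sigma_\phi=\Pi\,\mathbb E\big[\phi(X)\phi(X)^\top\mathbf 1\{X\notin H\}\big]\,\Pi,\qquad \lambda=\|\Sigma_\phi\|_{\rm op},\qquad t=\operatorname{tr}(A\Sigma).
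$$

Because $\mathbb E[\xi\mid X]=1-\pi(X)w(X)$, Cauchy–Schwarz gives $\|\mathbb E\psi\|_2\le\chi\sqrt\lambda$. Because $\mathbb E\psi\psi^\top\preceq R^2\Sigma_\phi$ and $\operatorname{tr}\Sigma_\phi\le t$, we have $F\le R^2\sqrt{\lambda t}$. Also $1/\eta\lesssim\ell$. Lemma 4.3 and Jensen's inequality now yield

$$
\mathbb EB(A,\Lambda)\lesssim\chi\sqrt\lambda+\sqrt{\frac\ell n}\,(\lambda t)^{1/4}+\frac{\ell\sqrt\Lambda}n+\rho\sqrt{\mathbb P(H)+\frac\ell n}. \tag{7}
$$

Markov's inequality gives $\mathbb P(H)\le t/\Lambda$. It remains to choose a good pair in each case.

**Well-conditioned covariates.** By (6), $\max_{u\in K}\|u\|_2^2\le\rho^2/\lambda_{\min}(\Sigma)$. So for $A_1$ we have $\lambda\le\kappa\rho^2$ and $t\le\kappa d\rho^2$. Taking $\Lambda\in[\sqrt d,2\sqrt d]$ makes (7) $\lesssim\ell^3\Gamma_1/\sqrt n$.

**Arbitrary covariates.** For $A_2$, we have $t=d\,\mathbb E_{u\sim\mathcal D}\|u\|_\Sigma^2\le d\rho^2$. Given fold 1, apply Lemma 4.4 on fold 2 to $Z=T\phi(X)\mathbf 1\{X\notin H\}$. By overlap, $\lambda\le16R\Lambda\ell/m$, except with probability at most $1/n$. So (7) becomes

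$$
\mathbb EB(A_2,\Lambda)\lesssim\chi\sqrt{\frac{\Lambda\ell}n}+\frac{\ell^{3/2}(d\Lambda)^{1/4}+\ell\sqrt\Lambda+\ell^2}n+\rho\sqrt{\mathbb P(H)}. \tag{8}
$$

The last term is $\lesssim\ell^3\sqrt{d/\Lambda}\,/n$. Choose $\Lambda$ within a factor two of

$$
\max\Big\{1,\ \min\big\{d^{1/3},\ \chi^{-1}\sqrt{d/n}\big\}\Big\}.
$$

Then $(d\Lambda)^{1/4}$ and $\sqrt\Lambda$ are $O(d^{1/3})$. Moreover,

$$
\chi\sqrt\Lambda\lesssim\chi+\sqrt\chi\,(d/n)^{1/4},\qquad \sqrt{\frac d{n\Lambda}}\lesssim\frac{d^{1/3}}{\sqrt n}+\sqrt\chi\,(d/n)^{1/4}.
$$

Thus (8) is $\lesssim\ell^3\Gamma_3/\sqrt n$.

**Sub-Gaussian covariates.** Use $A_2$ again. Summing over the coordinates of $\phi$ with Minkowski's inequality gives

$$
\big(\mathbb E\|\phi(X)\|_2^{2\ell}\big)^{1/\ell}\le2\ell L^2t.
$$

Also $\|\phi(X)\|_2^2\le4d$ always. Let $\Lambda$ be the smallest grid value that is at least $\min\{4d,\,2e\ell L^2d\rho^2\}$. Then $\mathbb P(H)\le e^{-\ell}$ and $\Lambda\lesssim L^2\ell^4(1+d/n)$. Thus (8) is $\lesssim\ell^3\Gamma_2/\sqrt n$.

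**The remaining term of the minimum.** Differences of elements of $V$ lie in $K$. On (6), therefore,

$$
|\mathcal I_0|\le2\tau_0+\rho+2\|\widehat M-\mathbb EX\|_\infty.
$$

The last norm has expectation at most $\sqrt{2\log(2d)/n}$, so the expected length is $\lesssim\ell^3/\sqrt n$. ∎

## 5 Extensions of Main Analysis

### 5.1 Average Treatment Effects

Suppose $Y(0)$ also satisfies Assumption 3.2. Construct (3) for each arm at level $\alpha/2$, using $1-T$ and separate reference weights for the controls. By a union bound, the set of differences of the two intervals covers the average treatment effect with probability at least $1-\alpha$. Its length is at most the sum of the two lengths, and Theorem 4.1 applies to each arm.

### 5.2 Noisy Outcomes

The improvement does not depend on exact interpolation.

**Theorem 5.1.** *Replace Assumption 3.2 by $Y=v_*^\top X+\varepsilon$, where $\|v_*\|_1\le k$, $\mathbb E[\varepsilon\mid X,T]=0$, and $|\varepsilon|\le\sigma_0$ for a known $\sigma_0\le k$. There is an interval with coverage at least $1-\alpha$ which, under Assumption 3.4, satisfies*

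$$
\mathbb E|\mathcal I|\lesssim\frac\sigma{\sqrt n}+\ell^3\,\Gamma_1\sqrt{\frac{k^2}n+\frac{k\sigma_0}{\sqrt n}}.
$$

For $\chi=0$ and bounded $\kappa$, the second term is smaller than $k/\sqrt n$ when $d\ll n^2$ and $k\gg\sigma_0\sqrt{d/n}$, up to logarithms.

*Proof.* Take $k=1$. Let $\hat v$ minimize $P_1T(Y-v^\top X)^2$ over $\|v\|_1\le1$. Comparing with $v_*$ and using Hoeffding's inequality gives, with probability at least $1-e^{-\ell}$,

$$
P_1T(h^\top X)^2\le4\|P_1T\varepsilon X\|_\infty\le8\sigma_0\sqrt{\ell/m}.
$$

Redefine $K$ as the set of $u$ with $\|u\|_1\le2$ and $P_1T(u^\top X)^2\le8\sigma_0\sqrt{\ell/m}$. Use only $A_1$, with $\Pi=I$ and $\Lambda=\sqrt d\,(1+\sigma_0\sqrt n)$. Drop $\mathcal I_0$ from (3), which frees enough probability for the event $h\notin K$.

Now $S=v_*^\top X-\xi h^\top X+Tw(X)\varepsilon$. It has the same mean as in (4) and satisfies $|S|\le4R$, so we replace 14 by 19 in $B_0$. The proof of coverage then applies as before.

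The argument for (6) gives $\rho^2\lesssim\ell^3(1+\sigma_0\sqrt n)/n$. The standard deviation of $S$ is at most $(1+R)\sigma+R\rho$. Substituting $\lambda\le\kappa\rho^2$ and $t\le\kappa d\rho^2$ into (7) gives the claim. ∎

## 6 Lower Bounds

**Theorem 6.1.** *There are constants $c,d_0,L_0>0$, depending only on $\alpha$, with the following property. Let $d\ge d_0$, and let $\mathcal I$ be any valid interval. In each case below, some coin-flip null satisfies $\mathbb E|\mathcal I|\ge c\,k\,r_{n,d}/\sqrt{\log d}$.*

1. *For all $n$, one may take $r_{n,d}=\min\{d^{1/4}/n,\ n^{-1/2}\}$, with a null that has $\kappa=1$.*
2. *If $16n\le d\le n^{4/3}$, one may take $r_{n,d}=d^{1/2}/n^{5/4}$, with a null that has $L\le L_0$.*
3. *If $d\le n^{4/3}$, one may take $r_{n,d}=d^{5/16}/n$.*

Part 1 also shows that no polynomial improvement on $k/\sqrt n$ is possible once $d\ge n^2$. The proof, in Appendix C, uses two confounded populations that look randomized.

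**1. A hidden direction.** One combination of a small random set of covariates is zero among the treated and positive among the controls. All other directions are independent noise. This gives part 1.

**2. Latent factors.** A small random set of covariates is shifted among the controls, and all covariates share unknown factors. Sampling variation in the factors conceals the shift from second-order statistics. This gives parts 2 and 3, and shows that unknown covariance has a polynomial cost.

## 7 Conclusion

Bounding population imbalance gives finite-sample intervals that are polynomially shorter than those based on sample imbalance, whenever the reference weights are accurate and the dimension is in the stated ranges. Coverage still holds under any selection mechanism. The rates are optimal up to logarithms for well-conditioned covariates, and for sub-Gaussian covariates with $16n\le d\le n^{4/3}$.

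Several questions remain. For arbitrary covariates, we place the optimal exponent of $d$ between $5/16$ and $1/3$ but do not determine it. Our lower bounds concern $\chi=0$, so the dependence on $\chi$ may be improvable. Finally, the result is statistical: the constants are large, and we know no polynomial-time method for the optimizations over $K$.

## Appendix A: Proofs for the Baseline Interval

**Proof of Proposition 3.5.** Let $W$ be a distribution on the treated participants. Put $\hat\mu=\sum_iW_iY_i$ and $\iota=\|\sum_iW_iX_i-\widehat M\|_\infty$. The interval of Kaul and Kim is $\hat\mu\pm\max_{z=\pm1}\nu_z$, where

$$
\nu_z=\big((1-\delta)k+\delta\beta_z\big)\iota+(1-\delta)k\tau+\lambda D(W)+\lambda D^*\Big(\tfrac\delta\lambda\,[zY_i+s\beta_zX_{ij_*}]_i\Big).
$$

Here $\delta\in[0,1]$, $\lambda>0$, and $D$ is a divergence from uniform with conjugate $D^*$. The sign $s$ and index $j_*$ satisfy $s\widehat M_{j_*}=\|\widehat M\|_\infty$. The numbers $\beta_z\ge0$ satisfy $\beta_z\|\widehat M\|_\infty\ge-zv^\top M'$ whenever $v\in V$ and $\|M'-\widehat M\|_\infty\le\tau$.

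By the Fenchel–Young inequality, the last two terms of $\nu_z$ sum to at least $\delta(z\hat\mu+\beta_z\|\widehat M\|_\infty-\beta_z\iota)$. Hence

$$
\nu_z\ge(1-\delta)\big[k\iota+k\tau\big]+\delta\big[z\hat\mu+\beta_z\|\widehat M\|_\infty\big].
$$

For every such $(v,M')$, each bracket is at least $z(\hat\mu-v^\top M')$. So their interval contains $v^\top M'$. Take $M'=\widehat M\pm\tau_0\operatorname{sign}(v)$. ∎

**Proof of Proposition 3.6.** Let $X$ be uniform on $\{\pm1\}^d$ with probability $p/(4n)$, and zero otherwise. Then $\kappa=1$. If $d\ge4n$, Khintchine's inequality gives $L=1$.

Work in the first $p$ coordinates. Let $N_0$ and $N_1$ count the nonzero control and treated vectors. Each is binomial with mean $p/8$. By Chebyshev's inequality, the event $\{N_0\ge p/16,\ N_1\le p/2\}$ has probability at least $1/2$.

Let $Q$ project onto the orthogonal complement of the treated vectors, and let $z$ be the sum of the control vectors. Given $N_0$ and the treated vectors, $Qz$ is a Rademacher sum with

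$$
\mathbb E\|Qz\|_2^2=N_0\operatorname{tr}Q\ge N_0(p-N_1).
$$

The mean norm of a Rademacher sum is at least $2^{-1/2}$ times its root mean square norm (Latała and Oleszkiewicz, 1994). So, unconditionally, $\mathbb E\|Qz\|_2\ge p/16$.

Put $h=kQz/\|Qz\|_1$, or $h=0$ if $Qz=0$. Then $\pm h\in V$, and

$$
h^\top\widehat M=\frac{k\|Qz\|_2^2}{n\|Qz\|_1}\ge\frac{k\|Qz\|_2}{n\sqrt p}.
$$

The interval $\mathcal I_0$ contains both of $\pm h^\top\widehat M$. Given the design, the coefficients $h$, $-h$ and $0$ produce identical data. So a fixed-design interval contains both points with probability at least $1-2\alpha$. Taking expectations finishes the proof. ∎

## Appendix B: Proofs of the Lemmas

**Proof of Lemma 4.2.** We use Maurey's sampling argument, in the form used for margin bounds by Schapire et al. (1998). By homogeneity, assume $\|u\|_1\le1$.

Let $t$ range over $2^{-1},\dots,2^{-\lceil\log_2m\rceil}$, which is at most $2\ell$ values. For each $t$, put $s=\lceil18\ell/t^2\rceil$. Consider all averages $g$ of $s$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$. There are at most $e^{s\ell}$ of them.

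Apply (5), with $x=4s\ell$, to each set $E_g=\{z:|g^\top z|>2t/3\}$. All these bounds hold for both orderings, except with probability $4\ell e^{-3\ell}\le e^{-\ell}$.

Given $u$, draw $g$ as an average of $s$ independent vectors from that set, each with mean $u$. For each fixed $z$, Hoeffding's inequality gives $\mathbb P_g(|(g-u)^\top z|>t/3)\le2e^{-\ell}\le1/m$. Therefore

$$
\begin{aligned}
Q(|u^\top Z|>t)&\le\mathbb E_gQ(E_g)+\frac1m\le2\,\mathbb E_gQ'(E_g)+\frac{8s\ell+1}m\\
&\le2Q'(|u^\top Z|>t/3)+\frac{155\ell^2}{mt^2}.
\end{aligned}
$$

For $|y|\le1$, we have

$$
y^2\le\frac1m+4\sum_tt^2\mathbf 1\{|y|>t\},\qquad \sum_tt^2\mathbf 1\{|y|>t/3\}\le12y^2.
$$

Summing over $t$ gives $Q(u^\top Z)^2\le96\,Q'(u^\top Z)^2+1241\,\ell^3/m$. ∎

**Proof of Lemma 4.3.** Write $\mu=\mathbb E\psi$, $\Psi=\mathbb E\psi\psi^\top$ and $\Lambda'=R^2\Lambda$. Independence of the folds gives $\mathbb EU=\|\mu\|_2^2$ and

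$$
\mathbb EU^2=\big\|(1-\tfrac1m)\mu\mu^\top+\tfrac1m\Psi\big\|_F^2\le\big(\|\mu\|_2^2+F/m\big)^2.
$$

Also $\mathbb EG=F^2$. With $\psi'$ an independent copy, the variance formula for two-sample U-statistics gives

$$
\operatorname{Var}G\le\frac2m\mathbb E(\psi^\top\Psi\psi)^2+\frac1{m^2}\mathbb E(\psi^\top\psi')^4\le\frac{2\Lambda'F^3}m+\frac{\Lambda'^2F^2}{m^2}.
$$

Hence $\mathbb EG^2\le(F^2+\Lambda'F/m)^2$.

Suppose a variable has mean $a>12x/\eta$ and second moment at most $(a+x)^2$. Its variance is then at most $\eta a^2/4$, so it is at least $a/2$ with probability at least $1-\eta$. Applying this to $U$ and $G$ gives, with probability at least $1-2\eta$,

$$
\|\mu\|_2^2\le2|U|+\frac{12F}{\eta m},\qquad F\le\sqrt{2G}+\frac{12\Lambda'}{\eta m}.
$$

This proves the first claim. The second follows from $\mathbb E|U|\le\|\mu\|_2^2+F/m$ and $\mathbb E\sqrt G\le F$. ∎

**Proof of Lemma 4.4.** Put $\Psi=\mathbb EZZ^\top$ and $a=16\Lambda\ell/m$. The claim is immediate if $m<16\ell$. Otherwise, the matrices

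$$
\tfrac1m(\Psi+aI)^{-1/2}(Z_iZ_i^\top+aI)(\Psi+aI)^{-1/2}
$$

are independent and positive semidefinite. Their norms are at most $\beta=1/(8\ell)$, and their expectations sum to $I$.

For such matrices, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) says that the sum dominates $I/2$, except with probability $de^{-1/(8\beta)}$. On that event, $\Psi\preceq\frac2m\sum_iZ_iZ_i^\top+aI$. Multiply by $\Pi$ on both sides. ∎

## Appendix C: Proof of Theorem 6.1

### C.1 Reduction to Gaussian Covariates

Put $\zeta=(1-2\alpha)/4$. Consider laws of $(\widetilde X,T)$ in which $T$ is a fair coin and, given $T$, each coordinate of $\widetilde X$ is Gaussian with mean in $[-1,1]$ and variance at most 4.

In this appendix, $m\le n$ is a free integer. An *$(m,\gamma)$-pair* consists of a null prior and an alternative prior on such laws, with three properties.

- Under each null law, $\widetilde X$ is centered Gaussian and independent of $T$.
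- Under each alternative law, some $h$ with $\|h\|_1\le1$ satisfies $h^\top\widetilde X=\gamma'(1-T)$, where $\gamma'\ge\gamma$.
- The two mixture distributions of $m$ observations are within total variation distance $\zeta$.

Given such a pair, put $D=1+\sqrt{8\log(4d)}$ and $q=\zeta m/n$. Set $X=\widetilde X/D$ if $\|\widetilde X\|_\infty\le D$ and an independent coin of probability $q$ succeeds. Otherwise set $X=0$. Given $T$, the norm condition holds with probability at least $1/2$.

Take $Y(0)=0$ throughout, $v_*=0$ under the null, and $v_*=kh$ under the alternative. All observed outcomes are zero in both cases. Under the alternative, $\mu_1\ge k\gamma q/(4D)$.

By Markov's inequality, more than $m$ of the $n$ coins succeed with probability at most $\zeta$. So the two mixture distributions of the data are within distance $2\zeta$. Under the null mixture, a valid interval therefore contains both zero and a point at least $k\gamma q/(4D)$ with probability at least $1-2\alpha-2\zeta=2\zeta$. Consequently, some coin-flip null has

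$$
\mathbb E|\mathcal I|\gtrsim\frac{k\gamma m}{n\sqrt{\log d}}. \tag{9}
$$

Below we condition on $t=(1-T_i)_{i\le m}$, whose law is the same under both priors. Note that $\|t\|_2^2\le m$.

### C.2 A Hidden Direction

This is a sparse version of a standard hidden-direction construction; see, for example, Diakonikolas et al. (2017).

Let $a$ be a large integer depending on $\alpha$. Put $m=\min\{n,\lfloor\sqrt d/a\rfloor\}$ and $s=am$, so that $s^2\le d$. Under the null, $\widetilde X=g\sim N(0,I_d)$. Under the alternative, choose $s$ coordinates uniformly, choose a uniform unit vector $u$ supported on them, and let

$$
\widetilde X=(I-uu^\top)g+(1-T)u.
$$

The vector $h=u/\sqrt s$ gives $\gamma=1/\sqrt s$.

To bound total variation, first replace the covariance by $I-\omega uu^\top$, with $0<\omega<1$. Let $u'$ be an independent copy of $u$, and put $\varrho=u^\top u'$. Gaussian integration shows that the second moment of the likelihood ratio is

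$$
\mathbb E\Big[(1-\omega^2\varrho^2)^{-m/2}\exp\frac{\|t\|_2^2\,\varrho}{1+\omega\varrho}\Big]\le\Big(\mathbb E(1-\varrho^2)^{-m}\cdot\mathbb Ee^{2\|t\|_2^2\varrho}\Big)^{1/2}.
$$

The inequality uses $\varrho/(1+\omega\varrho)\le\varrho$ and Cauchy–Schwarz.

The variable $\varrho^2$ is stochastically dominated by a $\mathrm{Beta}(\frac12,\frac{s-1}2)$ variable. Hence

$$
\mathbb E(1-\varrho^2)^{-m}\le\prod_{i=1}^m\frac{s-2i}{s-1-2i}\le e^{1/(a-3)}.
$$

Next condition on the two supports, and let $j$ be the size of their intersection. Write $u,u'$ as the directions of independent standard Gaussian vectors $y,y'$ on those supports. Then $\mathbb E[y^\top y'\mid u,u']=(\mathbb E\|y\|_2)^2\varrho$, and $(\mathbb E\|y\|_2)^2\ge s/2$. Jensen's inequality gives, for $a\ge6$,

$$
\mathbb E\big[e^{2\|t\|_2^2\varrho}\mid j\big]\le(1-16/a^2)^{-j/2}\le e^{16j/a^2}.
$$

The moment generating function of the hypergeometric variable $j$ is at most that of $\mathrm{Bin}(s,s/d)$ (Hoeffding, 1963, Theorem 4). Since $s^2\le d$, we get $\mathbb Ee^{16j/a^2}\le\exp(e^{16/a^2}-1)$.

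The second moment thus tends to 1 as $a\to\infty$, uniformly in the other parameters. For large $a$, total variation is at most $\zeta$. Total variation is lower semicontinuous under weak convergence, so the bound persists as $\omega\uparrow1$.

The transformed null is invariant under coordinate permutations and sign changes, so it has $\kappa=1$. Since $\gamma m=\sqrt{m/a}$, (9) proves part 1.

### C.3 Latent Factors

Concealing a sparse shift within an unknown variance is a device used in sparsity testing (Carpentier and Verzelen, 2019). Here the uncertainty in the variance comes from latent factors.

Let $d^{3/4}\le m\le d/16$, and let $c_1>0$ be a small constant. Put

$$
r=2m,\qquad \epsilon=8m/d,\qquad \gamma^2=c_1d\,m^{-5/2}.
$$

Draw $\Phi\in\mathbb R^{d\times r}$ with independent $N(0,1/r)$ entries. Draw $\Delta\in\mathbb R^d$ with independent entries, equal to each of $\pm\gamma$ with probability $\epsilon/2$ and zero otherwise. Each participant has an independent $Z\sim N(0,I_r)$. The null and alternative are

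$$
\widetilde X=\Phi Z\qquad\text{and}\qquad\widetilde X=\Phi Z+(1-T)\Delta.
$$

All $o(1)$ terms below are as $d\to\infty$, uniformly in $m$.

**Separation.** With probability $1-o(1)$, every row of $\Phi$ has norm at most 2, and the support $\mathcal S$ of $\Delta$ has size at least $2r$.

Let $Q$ project onto the vectors supported on $\mathcal S$ and annihilated by $\Phi^\top$. Given $\Delta$, these form a uniformly random subspace of $\mathbb R^{\mathcal S}$ of dimension $|\mathcal S|-r$. So $\|Q\Delta\|_2^2/\|\Delta\|_2^2$ has a beta distribution with mean at least $1/2$ and variance $o(1)$. It exceeds $1/4$ with probability $1-o(1)$.

On these events, $h=Q\Delta/\|Q\Delta\|_1$ satisfies $\Phi^\top h=0$ and

$$
h^\top\Delta\ge\|Q\Delta\|_2/\sqrt{|\mathcal S|}\ge\gamma/2.
$$

Conditioning the priors on these events changes total variation by $o(1)$, so we analyze the unconditioned priors.

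**An intermediate model.** Let $\Omega=(Z_i^\top Z_j/r)_{i,j\le m}$. Given $\Omega$, the $d$ columns of the data matrix are independent. They have law $N(0,\Omega)$ under the null. Under the alternative, column $j$ is shifted by $\Delta_jt$.

The models coincide if $t=0$, so assume $t\ne0$. Define an intermediate model whose columns, given $\Omega$, have law $N(0,\Omega+\epsilon\gamma^2tt^\top)$.

**From the null to the intermediate model.** Rotate so that $t$ lies along the first axis, and put $\varsigma=1/(\Omega^{-1})_{11}$. The variable $r\varsigma$ is chi-squared with $m+1$ degrees of freedom. It is independent of the entries of $\Omega$ other than $\Omega_{11}$ (Muirhead, 1982, Theorem 3.2.10).

Adding $\epsilon\gamma^2tt^\top$ leaves those entries fixed and shifts $r\varsigma$ by at most $r\epsilon\gamma^2m=16c_1\sqrt m$. The chi-squared density is unimodal with maximum $O(m^{-1/2})$. So the two models are within total variation distance $O(c_1)$.

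**From the intermediate model to the alternative.** Condition on $\Omega$. With probability $1-o(1)$ we have $\varsigma\ge1/4$, and then

$$
\theta^2:=\gamma^2t^\top\Omega^{-1}t\le4c_1d\,m^{-3/2}\le\tfrac12.
$$

After whitening, the two column laws differ in only one coordinate. There, their densities $f_1,f_2$ are convolutions of the standard normal density $\varphi$ with

$$
(1-\epsilon)\delta_0+\tfrac\epsilon2(\delta_\theta+\delta_{-\theta})\qquad\text{and}\qquad N(0,\epsilon\theta^2),
$$

respectively. These mixing laws have the same odd moments and the same second moment. Their moments of order $2i$ differ by at most $(2i-1)!!\,\epsilon\theta^{2i}$. Since $f_1\ge\varphi/2$, expansion in Hermite polynomials gives

$$
\mathrm{KL}(f_2\,\|\,f_1)\le2\int\frac{(f_1-f_2)^2}{\varphi}\le2\sum_{i\ge2}\frac{((2i-1)!!)^2}{(2i)!}\,\epsilon^2\theta^{4i}\le4\epsilon^2\theta^8.
$$

Over all $d$ columns, the divergence is $O(c_1^4d^3/m^4)=O(c_1^4)$. Pinsker's inequality bounds total variation by $O(c_1^2)+o(1)$.

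**Conclusion.** For small $c_1$ and large $d$, we have an $(m,\gamma/2)$-pair. By (9),

$$
\mathbb E|\mathcal I|\gtrsim\frac{k\sqrt d\;m^{-1/4}}{n\sqrt{\log d}}.
$$

Taking $m=\lceil d^{3/4}\rceil$ proves part 3.

Taking $m=n$ gives the rate in part 2, with $q=\zeta$. A centered Gaussian variable retains an absolute fraction of its second moment on any event of probability at least $1/2$. So the transformation in Section C.1 retains a constant fraction of the second moment of each $u^\top\widetilde X/D$, and it increases no absolute moment. The null therefore has $L\le L_0$, where $L_0$ depends only on $\alpha$. ∎
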